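\documentclass[times,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HL}{\mathrm{HL}^\star}

\begin{document}
\begin{frontmatter}

\title{How much accuracy does information buy? The optimal Hamming-loss guarantee for query-efficient feature selection with submodular information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang's $\alpha$-fair framework supports multi-label feature selection with a greedy guarantee for submodular information and with bounds that convert information into Hamming loss. We determine how far the resulting guarantee can be improved. Suppose that each label's information is submodular, that some $k$ features predict label $l$ with error at most a known $\eta_l$, and that $\lceil ck\rceil$ features may be selected. We show that the best worst-case Bayes Hamming loss attainable with polynomially many queries is, up to an arbitrarily small additive error, the label average of a function $V(\pi_l,\eta_l,c)$, where $\pi_l$ is the minority rate. The function is the value of a convex variational problem. A weighted local search attains it from information values alone, and beating it takes $d^{\Omega(k)}$ queries among $d\ge k^2$ features, even if Bayes errors can be queried. Without noise, $V=\min\{\pi,e^{-c}H_b(\pi)/2\}$. Hence, for $c=1$ and labels rarer than $6\%$, no query-efficient method is guaranteed to beat the majority predictor, although $k$ features predict perfectly. With noise, we determine up to a constant factor the budget needed for any target error between $\eta$ and $\min\{\pi,1/4\}$. In particular, $c=1+\ln(1/\eta)$ gives error below $3\eta$, which greedy selection can fail to reach at this budget for every $\alpha$. The hard instances use large feature alphabets.
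\end{abstract}

\begin{keyword}
Multi-label learning \sep Feature selection \sep Submodularity \sep Hamming loss \sep Query complexity \sep Label imbalance
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Information-theoretic filters choose features by their mutual information with the labels \cite{brown2012}, but the chosen features are judged by the errors of a predictor. Tang \cite{tang2026} connects the two for multi-label data. If the information about every label is submodular in the feature set, greedy selection approximates the $\alpha$-fair welfare of the labels within $1-1/e$ for each $\alpha\ge0$ \cite[Theorem~1]{tang2026}. The inequalities of Fano and of Hellman and Raviv then relate the utilitarian welfare, $\alpha=0$, to the Bayes Hamming loss $\HL$ \cite[Theorem~2]{tang2026}.

These results combine as follows. Let label $l$ have minority rate $\pi_l$ and entropy $H_l$, and let some $k$ features predict it with error at most $\eta_l$, simultaneously for all $q$ labels. By the standard greedy analysis \cite{nwf1978}, $\lceil ck\rceil$ utilitarian steps give a set $S$ with
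\begin{equation}\label{eq:old}
\HL(S)\le\frac1{2q}\sum_{l=1}^q\Big[e^{-c}H_l+(1-e^{-c})H_b(\eta_l)\Big],
\end{equation}
where $H_b$ is the binary entropy. The bound has two defects. For rare labels it can exceed the error of predicting the majority class. For noisy labels it never falls below $H_b(\eta_l)/2\approx\frac12\eta_l\log(1/\eta_l)$, however many features are selected.

Either defect might be due to the analysis, to the greedy rule, or to the use of information in place of error. We therefore ask: \emph{when each label's information is submodular, what Hamming loss can any efficient selection method guarantee?} We measure efficiency by the number of queries to the distribution, and our contributions are the following.

\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item \textbf{Threshold.} For all priors, noise levels and $c\ge1$, the optimal guarantee is $\frac1q\sum_lV(\pi_l,\eta_l,c)$, where $V$ is the value of a single-label variational problem (Theorem~\ref{thm:main}).
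\item \textbf{Algorithm.} A local search on weighted information, with weights that depend on the priors and noise levels, attains the threshold up to any additive $\delta>0$. It never evaluates an error (Section~\ref{sec:algorithm}).
\item \textbf{Lower bound.} For large $k$ and $d\ge k^2$ features, improving on the threshold by $\delta$ takes $d^{\Omega(k)}$ queries. This holds even with access to Bayes errors and to complete joint laws of small feature sets (Section~\ref{sec:lower}).
\item \textbf{Consequences.} The first defect is intrinsic. Without noise $V=\min\{\pi,e^{-c}H_b(\pi)/2\}$, which for $c=1$ is the trivial error whenever $\pi\le0.06$. The second defect is removable. For $\eta<\tau<\min\{\pi,\frac14\}$, reaching error $\tau$ requires and permits
\[
c=\Theta\Big(1+\ln\frac{H_b(\pi)}{2\tau}+\frac{\tau H_b(\eta)}{(\tau-\eta)^2}\Big).
\]
Greedy selection is optimal without noise once rare labels are given weight zero, and it can be suboptimal with noise (Section~\ref{sec:results}).
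\end{enumerate}

\section{Related work}\label{sec:related}

\paragraph{Information and error}
Fano's inequality \cite{cover2006} and that of Hellman and Raviv \cite{hellman1970} are tight for a single observation \cite{feder1994}. Zhao et al.\ \cite{zhao2013} extend them to other metrics, and Fr\'enay et al.\ \cite{frenay2013} show that the more informative of two features can have the larger error. Such examples concern the information criterion and do not constrain a method that inspects errors. Xu and Raginsky \cite{xu2022} bound excess risk by the square root of a conditional information; Lemma~\ref{lem:cond} is a bound of this kind that also depends on the error level. Cheng et al.\ \cite{cheng2022} convert a greedy information guarantee into an error guarantee, as in Eq.~(\ref{eq:old}), for the selection of modalities.

\paragraph{Limits of submodular maximisation}
The factor $1-1/e$ is optimal for value queries \cite{nw1978}, and it is a complexity barrier for information gain \cite{krause2005}. Tight ratios are also known for concave functions of coverage \cite{barman2021}. These thresholds concern the submodular objective itself. The reduction in Bayes error need not be submodular under Tang's hypothesis, and we know of no earlier threshold for it under that hypothesis.

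\paragraph{Techniques}
Our algorithm is a non-oblivious local search in the style of Filmus and Ward \cite{filmus2014}, with a potential obtained by duality. Hiding a good set among look-alike elements goes back to Nemhauser and Wolsey \cite{nw1978} and was developed by Vondr\'ak \cite{vondrak2013}. Turning the worst case of an analysis into a hard instance is a principle familiar from Raghavendra \cite{raghavendra2008}. We realise set functions as information by additive secret sharing \cite{benaloh1988}; Farr\`as et al.\ \cite{farras2017} show that arbitrary monotone functions can be realised in such a way. The new step is to find a class of single-label experiments that is both convex and realisable with exactly submodular information. Convexity gives the algorithm and realisability gives the lower bound.

\section{Hamming loss under submodular information}\label{sec:framework}

\subsection{Notation and background}

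There are $d$ finitely valued features $X_1,\dots,X_d$ and $q$ binary labels with $\Pr(Y_l=1)=\pi_l\in(0,\frac12]$ and $H_l=H_b(\pi_l)$. Information is in bits, $\log$ is to base 2, and $\ln$ is natural. Put
\[
F_l(S)=I(X_S;Y_l),\qquad F_l(T\mid S)=F_l(S\cup T)-F_l(S).
\]
Let $P_l^\star(S)$ be the Bayes error of predicting $Y_l$ from $X_S$, and let $\HL(S)=\frac1q\sum_lP_l^\star(S)$. For a single label $Y$ and an observation $G$ we write $\err(G)$ for the Bayes error. The Hellman--Raviv and Fano inequalities state that
\[
2\err(G)\le H(Y\mid G)\le H_b(\err(G)).
\]

Fix $\eta_l\in[0,\pi_l]$. A \emph{$(k,\eta)$-instance} is a distribution with the given priors such that every $F_l$ is submodular and some set $O$ with $|O|\le k$ has $P_l^\star(O)\le\eta_l$ for all $l$. An algorithm knows $k$, the $\pi_l$ and the $\eta_l$, and it outputs at most $K=\lceil ck\rceil$ features, where $c\ge1$.

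An \emph{information query} $S$ returns $F_l(S)$ for all $l$. A \emph{strong query} $S$ returns, for all $l$, the law of the posterior $\Pr(Y_l=1\mid X_S)$, which determines both $F_l(S)$ and $P_l^\star(S)$. If $|S|\le(c+2)k$, it also returns the whole joint law of $(X_S,Y_1,\dots,Y_q)$. Strong queries thus supply every low-order term that a filter uses.

Auxiliary uniform variables below are independent of everything else. Each is compared with finitely many thresholds only, so it can be replaced by a finitely valued variable.

\subsection{Chains of observations}

The next definition describes how slowly a label can be learnt. The variable $Z$ stands for the good features, and $G_0,\dots,G_N$ stand for a growing selection.

\begin{definition}\label{def:chain}
An \emph{$N$-step chain} with prior $\pi$ is a finitely valued random vector $(Y,Z,G_0,\dots,G_N)$, with $Y$ binary and $\Pr(Y=1)=\pi$, such that
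\begin{itemize}[itemsep=0pt]
\item each $G_{i-1}$ is a function of $G_i$;
\item $a_i=I(Y;G_i)$ and $b_i=I(Y;G_i,Z)$ are concave sequences;
\item $D_i=b_i-a_i=I(Y;Z\mid G_i)$ is non-increasing.
\end{itemize}
Its \emph{noise} is $\err(G_0,Z)$ and its \emph{loss} is $\err(G_N)$. It is \emph{$c$-admissible} if
\begin{equation}\label{eq:adm}
N(a_i-a_{i-1})\ge cD_{i-1}\qquad(1\le i\le N).
\end{equation}
Let $V(\pi,\eta,c)$ be the supremum of the loss over all $N$ and all $c$-admissible $N$-step chains with prior $\pi$ and noise at most $\eta$.
\end{definition}

Clearly $V\le\pi$, and $V$ is non-decreasing in $\eta$ and non-increasing in $c$. We use two operations on chains.

\paragraph{Mixing}
Given two $N$-step chains with the same prior, choose one by a biased coin and add the outcome to every $G_i$. The coin is independent of $Y$. Hence $a_i$, $b_i$, $D_i$, the noise and the loss are averaged, and the result is again a chain.

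\paragraph{Interpolation}
For a $c$-admissible chain, let $a$ and $b$ be the piecewise linear functions on $[0,c]$ with values $a_i$ and $b_i$ at $ic/N$. Then
\begin{equation}\label{eq:interp}
\begin{gathered}
a,b\text{ are concave and non-decreasing},\\
D=b-a\text{ is non-increasing},\qquad a'\ge D,
\end{gathered}
\end{equation}
where $a'$ denotes the right derivative.

\begin{lemma}[Screening]\label{lem:screen}
Let $H=H_b(\pi)$, $N\ge1$ and $0<\theta\le1$. There is an $N$-step chain with prior $\pi$, noise $0$, $b_i=H$, $D_i=H(1-\theta)^i$ and loss $\min\{\pi,D_N/2\}$.
\end{lemma}

\begin{proof}
Let the \emph{screening bit} $B$ equal $1$ on all positives and on a random part of the negatives of total mass $\pi$. Then $H(Y\mid B)=2\pi$ and $\err(B)=\pi$. For $r\in[0,H]$ let the observation $E_r$ consist of a uniform $U\in[0,1)$ and the following.
\begin{itemize}[itemsep=0pt]
\item If $r>2\pi$, it shows $B$ when $U<(H-r)/(H-2\pi)$.
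\item If $r\le2\pi$, it shows $B$, and it also shows $Y$ when $U<1-r/(2\pi)$.
\end{itemize}
Then $H(Y\mid E_r)=r$ and $\err(E_r)=\min\{\pi,r/2\}$. Moreover, $E_r$ is a function of $E_{r'}$ for $r'\le r$. Take $Z=Y$ and $G_i=E_{H(1-\theta)^i}$.
\end{proof}

\subsection{The optimal guarantee}

\begin{theorem}[Threshold]\label{thm:main}
Let $c\ge1$, $0<\delta<1$ and $\bar V=\frac1q\sum_lV(\pi_l,\eta_l,c)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item There is a randomised algorithm that makes $\mathrm{poly}(d,k,1/\delta,2^c)$ information queries and, on every $(k,\eta)$-instance, returns at most $\lceil ck\rceil$ features $S$ with $\E\,\HL(S)\le\bar V+\delta$.
\item There are $\beta>0$ and $k_0$, depending only on $c$ and $\delta$, such that the following holds for all $k\ge k_0$ and $d\ge k^2$. Every randomised algorithm that makes at most $d^{\beta k}$ strong queries and returns at most $\lceil ck\rceil$ features $S$ has $\E\,\HL(S)\ge\bar V-\delta$ on some $(k,\eta)$-instance with independent labels.
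\end{enumerate}
\end{theorem}

Thus, in the worst case, an algorithm gains nothing by seeing the errors that it is trying to minimise. The threshold also separates over the labels, although they share one budget. We prove both parts with $3\delta$ in place of $\delta$, which suffices.

\section{The algorithm}\label{sec:algorithm}

\paragraph{Weights from duality}
For an $N$-step chain put
\[
s_i=N(a_i-a_{i-1})-cD_i .
\]
This is the slack in Eq.~(\ref{eq:adm}) with $D_i$ in place of $D_{i-1}$.

\begin{lemma}\label{lem:dual}
Let $\sigma=c\,16^{-c}H_b(\pi)$ and $N\ge\max\{4c,c^2/\sigma\}$. There are $w_1,\dots,w_N\ge0$ with $\sum_iw_i\le1/(2\sigma)$ such that every $N$-step chain with prior $\pi$ and noise at most $\eta$ satisfies
\begin{equation}\label{eq:dual}
\err(G_N)+\sum_{i=1}^Nw_is_i\le V(\pi,\eta,c)+\frac{c^2}{N\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Call the chain of Lemma~\ref{lem:screen} with $\theta=2c/N$ the \emph{fast chain}. It has noise $0$. Since $1-\theta\ge4^{-\theta}$ for $\theta\le\frac12$, it satisfies
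\[
s_i\ge N(a_i-a_{i-1})-cD_{i-1}=cD_{i-1}\ge\sigma .
\]

By mixing, the vectors $(\err(G_N),s_1,\dots,s_N)$ of the chains with noise at most $\eta$ form a convex set. Let $V_N\le\frac12$ be the supremum of the first coordinate subject to $s_i\ge0$ for all $i$. The fast chain is strictly feasible. The Lagrange multiplier theorem \cite[Section~8.3]{luenberger1969} therefore gives $w\ge0$ with $\err(G_N)+\sum_iw_is_i\le V_N$ on the whole set. Evaluating this at the fast chain gives $\sum_iw_i\le1/(2\sigma)$.

It remains to compare $V_N$ with $V$. Take a chain with noise at most $\eta$ and all $s_i\ge0$. As $b_i\ge b_{i-1}$, we have $D_{i-1}\le D_i+a_i-a_{i-1}$, and so $cD_{i-1}\le(N+c)(a_i-a_{i-1})$. Since $D_{i-1}\le1$,
\[
N(a_i-a_{i-1})\ge\frac{N}{N+c}\,cD_{i-1}\ge cD_{i-1}-\frac{c^2}N .
\]
Mix in the fast chain with probability $\lambda=c^2/(N\sigma)\le1$. The result is $c$-admissible, has noise at most $\eta$, and its loss is smaller by at most $\lambda$. Hence $V_N\le V+\lambda$.
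\end{proof}

Let $N=\lceil c\,16^c/\delta^2\rceil$ and $t_i=i/N$. If $\pi_l>\delta$, then $H_l\ge2\delta$ and Lemma~\ref{lem:dual} applies, with last term at most $\delta$. Let $w_{l1},\dots,w_{lN}$ be the weights it gives for label $l$. If $\pi_l\le\delta$, let $w_{li}=0$. In both cases $\sum_iw_{li}\le W:=16^c/\delta$.

\paragraph{Local search}
The state is a tuple $v=(v_1,\dots,v_K)$ of features, with repetitions allowed. For independent uniform $U_1,\dots,U_K\in[0,1]$ let
\[
R(t)=\{v_j:U_j\le t\},\qquad A_l(t)=\E F_l(R(t)),
\]
and let $R_{-j}(t)$ be defined like $R(t)$ without position $j$. The potential of $v$ and the score of feature $f$ in position $j$ are
\[
\Psi(v)=\frac1q\sum_{l,i}\frac{w_{li}}{t_i}A_l(t_i),\qquad
m_j(f)=\frac1q\sum_{l,i}w_{li}\,\E F_l\big(\{f\}\mid R_{-j}(t_i)\big).
\]

\begin{algorithm}[!ht]
\caption{Weighted local search on information}\label{alg:ls}
\begin{algorithmic}[1]
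\State start from any $v\in[d]^K$
\For{at most $\lceil4KNW/\delta\rceil+1$ rounds}
\State estimate every $m_j(f)$ to within $\delta/(8K)$ by sampling
\State if some estimate of $m_j(f)-m_j(v_j)$ is at least $\delta/(2K)$, set $v_j\gets f$; otherwise stop
\EndFor
\State \Return $S=\{v_1,\dots,v_K\}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The sampled quantities lie in $[0,W]$. By Hoeffding's inequality, polynomially many queries make all estimates accurate with probability at least $1-\delta$. Assume that they are.

We have $A_l(t)=\E F_l(R_{-j}(t))+t\,\E F_l(\{v_j\}\mid R_{-j}(t))$. So replacing $v_j$ by $f$ changes $\Psi$ by $m_j(f)-m_j(v_j)$, and every replacement made gains at least $\delta/(4K)$. Since $0\le\Psi\le NW$, the search stops within its limit. At that point
\begin{equation}\label{eq:local}
m_j(v_j)\ge m_j(f)-\delta/K\qquad\text{for all }j,f .
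\end{equation}

Fix the final tuple. For label $l$ take $Y=Y_l$ and $Z=X_O$. Let $G_0$ be constant, and let $G_i$ consist of $X_{R(t_i)}$ and the index sets $\{j:U_j\le t_h\}$ for $h\le i$. Then
\[
a_i=A_l(t_i),\qquad b_i=\E F_l(R(t_i)\cup O),\qquad D_i=\E F_l(O\mid R(t_i)).
\]
Differentiating in each inclusion probability gives
\[
A_l'(t)=\sum_j\E F_l(\{v_j\}\mid R_{-j}(t)),
\]
which is non-increasing by submodularity. So $(a_i)$ is concave. The same argument for $F_l(\,\cdot\cup O)$ shows that $(b_i)$ is concave, and $(D_i)$ is non-increasing by submodularity. We have obtained a chain with noise at most $\eta_l$ and loss $P_l^\star(S)$. Write $D_{li}$ and $s_{li}$ for its values of $D_i$ and $s_i$.

Submodularity and monotonicity give $\sum_{f\in O}F_l(\{f\}\mid R_{-j}(t))\ge F_l(O\mid R(t))$. Hence $\max_fm_j(f)\ge\frac1{kq}\sum_{l,i}w_{li}D_{li}$. Summing Eq.~(\ref{eq:local}) over $j$ and using $K\ge ck$, we get
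\[
\frac1q\sum_{l,i}w_{li}A_l'(t_i)=\sum_jm_j(v_j)\ge\frac cq\sum_{l,i}w_{li}D_{li}-\delta .
\]
By concavity $N(A_l(t_i)-A_l(t_{i-1}))\ge A_l'(t_i)$, so $\frac1q\sum_{l,i}w_{li}s_{li}\ge-\delta$.

Finally, every label satisfies
\[
P_l^\star(S)+\sum_iw_{li}s_{li}\le V(\pi_l,\eta_l,c)+\delta .
\]
This is Eq.~(\ref{eq:dual}) if $\pi_l>\delta$, and it is trivial otherwise. Averaging over $l$ gives $\HL(S)\le\bar V+2\delta$. Inaccurate estimates add at most $\delta$ to the expectation.
\end{proof}

\section{The lower bound}\label{sec:lower}

We turn an admissible chain into an instance. Ordinary features advance the chain. The features of a hidden set $O$ do the same until many of them have been collected, and after that they reveal $Z$.

Let $\gamma=\delta/(4c)$, $m=\lfloor\gamma k\rfloor$ and $k'=k-m$. For a set $O$ of $k$ features and any set $S$ define
\[
x(S)=\frac{|S\setminus O|+\min\{|S\cap O|,m\}}{k'},\qquad
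y(S)=\frac{\max\{|S\cap O|-m,0\}}{k'} .
\]
Both are non-decreasing in $S$, and $y(O)=1$.

\paragraph{A two-parameter observation}
Fix a $c$-admissible chain and uniform $U,U'\in[0,1)$. For $x\ge0$ and $0\le y\le1$ let $M(x,y)$ consist of
\begin{itemize}[itemsep=0pt]
\item the variables $U$ and $U'$;
\item the variable $G_i$ with $i=\min\{N,\lfloor Nx/c+U\rfloor\}$;
\item the variable $Z$ if $U'<y$ or $U<x-c$, and a blank otherwise.
\end{itemize}
If $x\le x'$ and $y\le y'$, then $M(x,y)$ is a function of $M(x',y')$.

Extend the interpolated functions to $x\ge c$ by $b(x)=b_N$ and $a(x)=a_N+D_N\min\{x-c,1\}$. The properties in Eq.~(\ref{eq:interp}) then hold on $[0,\infty)$. Concavity of $a$ at $c$ follows because its last slope before $c$ is at least $D_{N-1}\ge D_N$. Conditioning on $(U,U')$ gives
\begin{equation}\label{eq:info}
I(Y;M(x,y))=(1-y)\,a(x)+y\,b(x)=a(x)+yD(x).
\end{equation}

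\paragraph{The features}
Encode the possible values of $M$ in one finite abelian group, independently of $O$. For each non-empty $T\subseteq[d]$, split $M(x(T),y(T))$ into $|T|$ shares that are uniform subject to having this sum. Use fresh randomness for each $T$ and give one share to each member of $T$. Feature $X_f$ is the list of all shares given to $f$.

\begin{lemma}\label{lem:realise}
For non-empty $S$, the posterior of $Y$ given $X_S$ equals its posterior given $M(x(S),y(S))$. The function $F(S)=I(X_S;Y)$ is submodular.
\end{lemma}

\begin{proof}
If $T\not\subseteq S$, the shares of $T$ held by $S$ are uniform and independent of all else in $(X_S,Y)$. If $T\subseteq S$, they are generated from $M(x(T),y(T))$, which is a function of $M(x(S),y(S))$. The shares of $T=S$ recover $M(x(S),y(S))$. This proves the first claim.

So $F(S)$ is given by Eq.~(\ref{eq:info}) for $S\ne\emptyset$. We check submodularity with that formula used at $\emptyset$ too, since lowering the value at $\emptyset$ to $0$ only increases the gains there. Let $h=1/k'$, $S\subseteq S'$ and $f\notin S'$, and let $(x,y)$ and $(x',y')$ be the parameters of $S$ and $S'$. There are three cases.

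(i) Suppose that $f\notin O$ or $|S'\cap O|<m$. At both sets $f$ adds $h$ to the first parameter. Its gain is non-increasing in $x$ because $a$ and $b$ are concave, and in $y$ because $D$ is non-increasing.

(ii) Suppose that $f\in O$ and $|S\cap O|\ge m$. The two gains are $hD(x)\ge hD(x')$.

(iii) Suppose that $f\in O$ and $|S\cap O|<m\le|S'\cap O|$. Then $y=0$ and $x'\ge x+h$. The gain at $S$ is
\[
a(x+h)-a(x)\ge ha'(x+h)\ge hD(x+h)\ge hD(x'),
\]
and the right-hand side is the gain at $S'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For each label choose a $c$-admissible chain with prior $\pi_l$, noise at most $\eta_l$ and loss at least $V(\pi_l,\eta_l,c)-\delta$. Carry out the construction independently for the labels, with the same $O$, and concatenate the features. Since $M(x(O),1)$ determines $(G_0,Z)$, Lemma~\ref{lem:realise} shows that this is a $(k,\eta)$-instance.

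Let the \emph{null instance} be the same construction with $x(S)=|S|/k'$ and $y(S)=0$. It does not depend on $O$. A strong query $S$ has its null answer in two cases.
\begin{itemize}[itemsep=0pt]
\item If $|S\cap O|\le m$, all subsets of $S$ have their null parameters, so the whole joint law agrees.
\item If $|S|>(c+2)k$, then $x(S)\ge c+1$ in both instances. The observation $M$ then shows $G_N$ and $Z$, so the laws of the posteriors agree.
\end{itemize}

Choose $O$ uniformly at random. For fixed $S$ with $|S|\le(c+2)k$, and for $d\ge k^2$ with $k$ large,
\[
\Pr(|S\cap O|>m)\le\binom{|S|}{m+1}\Big(\frac kd\Big)^{m+1}
\le\Big(\frac{e(c+2)k}{\gamma d}\Big)^{m+1}\le d^{-\gamma k/3}.
\]
Put $\beta=\gamma/4$. Fix the coins of the algorithm, run it on the null answers, and apply a union bound to its queries and its output $S$. With probability at least $1-2d^{-\gamma k/12}\ge1-\delta$, the true run coincides with this run and $|S\cap O|\le m$.

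In that event $y(S)=0$, and $x(S)\le K/k'\le c+\delta$ for large $k$. Thus $Z$ is shown with probability at most $\delta$, independently of the chain. When it is not shown, $M$ tells no more about the label than $G_N$ does. Hence $P_l^\star(S)\ge(1-\delta)\err(G_N)$ for every label. Averaging over $O$ and the coins gives $\E\,\HL(S)\ge\bar V-3\delta$, so this holds for some $O$.
\end{proof}

\section{Evaluating the threshold}\label{sec:results}

Throughout this section $H=H_b(\pi)$.

\subsection{An upper bound on \texorpdfstring{$V$}{V}}

For $0\le\eta\le\tau$ define
\[
\Xi(\tau,\eta)=2\tau\Big[1-H_b\Big(\frac\eta{2\tau}\Big)\Big],\qquad\Xi(0,0)=0 .
\]
This function increases in $\tau$ and decreases in $\eta$. It is jointly convex, being the perspective of a convex function. The series $1-H_b(\frac{1-z}2)=\sum_{n\ge1}z^{2n}/(2n(2n-1)\ln2)$, whose coefficients sum to $1$, gives
\begin{equation}\label{eq:xi}
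\frac{(\tau-\eta)^2}{\tau\ln2}\le\Xi(\tau,\eta)\le\frac{2(\tau-\eta)^2}{\tau}.
\end{equation}

\begin{lemma}\label{lem:cond}
For binary $Y$ we have $I(Y;Z\mid G)\ge\Xi\big(\err(G),\err(G,Z)\big)$.
\end{lemma}

\begin{proof}
Condition on a value $g$ of $G$. Let $\theta\le\frac12$ be the conditional Bayes error without $Z$, and let $t\theta$, with $0\le t\le1$, be the conditional Bayes error with $Z$. By Fano's inequality and the concavity of $H_b$,
\begin{align*}
I(Y;Z\mid G=g)&\ge H_b(\theta)-H_b(t\theta)=\theta\int_t^1H_b'(u\theta)\,du\\
&\ge\theta\int_t^1H_b'(u/2)\,du=\Xi(\theta,t\theta).
\end{align*}
Average over $g$ and apply Jensen's inequality.
\end{proof}

\begin{proposition}\label{prop:upper}
If $V=V(\pi,\eta,c)>\eta$, then
\begin{equation}\label{eq:new}
\Xi(V,\eta)\le e^{-c}H+\frac{H_b(\eta)}c .
\end{equation}
\end{proposition}

\begin{proof}
Take a $c$-admissible chain with noise at most $\eta$ and loss $\tau>\eta$. By Eq.~(\ref{eq:interp}), $D'=b'-a'\le b'-D$ on $[0,c)$. Therefore
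\[
D(c)\le e^{-c}D(0)+\int_0^ce^{x-c}\,b'(x)\,dx
\le e^{-c}D(0)+\frac{1-e^{-c}}c\big(b(c)-b(0)\big).
\]
The second step is Chebyshev's integral inequality, as $e^{x-c}$ increases and $b'$ does not. Now $D(0)\le H$, and Fano's inequality gives $b(c)-b(0)\le H(Y\mid G_0,Z)\le H_b(\eta)$. Since $\err(G_N,Z)\le\eta$, Lemma~\ref{lem:cond} gives $D(c)\ge\Xi(\tau,\eta)$. Let $\tau$ tend to $V$.
\end{proof}

In contrast to Eq.~(\ref{eq:old}), the noise term in Eq.~(\ref{eq:new}) vanishes as the budget grows.

\subsection{Perfectly predictable labels}

\begin{theorem}[Noiseless threshold]\label{thm:zero}
$V(\pi,0,c)=\min\{\pi,\frac12e^{-c}H\}$. If all $\eta_l=0$, the guarantee $\bar V$ is attained by $\lceil ck\rceil$ greedy steps on $\sum_{l\in\mathcal L}F_l$, where $\mathcal L=\{l:\frac12e^{-c}H_l<\pi_l\}$.
\end{theorem}

\begin{proof}
The upper bound follows from $V\le\pi$ and Proposition~\ref{prop:upper}, because $\Xi(V,0)=2V$. For the lower bound, the chain of Lemma~\ref{lem:screen} with $\theta=c/N$ is $c$-admissible, and $D_N\to e^{-c}H$ as $N\to\infty$.

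Greedy selection leaves $\sum_{l\in\mathcal L}H(Y_l\mid X_S)\le e^{-c}\sum_{l\in\mathcal L}H_l$ \cite{nwf1978}. Apply the Hellman--Raviv inequality to the labels in $\mathcal L$, and the bound $P_l^\star(S)\le\pi_l$ to the others.
\end{proof}

For $c=1$ the two branches meet where $H_b(\pi)=2e\pi$, at $\pi^\ast\approx0.0609$ (Table~\ref{tab:zero}). If all priors are below $\pi^\ast$, then in the worst case a query-efficient method with budget $k$ does no better than the majority predictor, although some $k$ features make no error. A non-trivial guarantee needs $c>\ln(H/2\pi)$, which is $\ln\ln(1/\pi)+O(1)$ as $\pi\to0$. Priors below $\pi^\ast$ are common: they occur in 19 of the 22 benchmarks of \cite{tang2026}.

\begin{table}[!ht]
\centering
\caption{The fraction of the trivial error that remains in the worst case, for a perfectly predictable label and budget $k$.}\label{tab:zero}
\begin{tabular}{lccccc}
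\toprule
Prior $\pi$ & $0.5$ & $0.3$ & $0.2$ & $0.1$ & $\le0.06$\\
\midrule
$V(\pi,0,1)/\pi$ & $0.368$ & $0.540$ & $0.664$ & $0.863$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Noisy labels}

Let $c^\ast(\pi,\eta,\tau)=\inf\{c\ge1:V(\pi,\eta,c)\le\tau\}$ be the budget factor needed to reach error $\tau$.

\begin{theorem}[Budget for a target error]\label{thm:noisy}
Let $0\le\eta<\tau<\min\{\pi,\frac14\}$ and $T=\tau H_b(\eta)/(\tau-\eta)^2$. Then
\[
\max\Big\{1,\ \ln\frac H{2\tau},\ \frac T{32}\Big\}\le c^\ast(\pi,\eta,\tau)\le1+\ln\frac H{2\tau}+3T .
\]
Moreover, $V\big(\pi,\eta,1+\ln(1/\eta)\big)<3\eta$ for all $0<\eta\le\pi$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Write $\Xi=\Xi(\tau,\eta)$ and $\rho=H_b(\eta)/\Xi$. By Eq.~(\ref{eq:xi}), $4\rho\le3T$. Concavity gives $2\tau H_b(\eta/2\tau)\le H_b(\eta)$, so $2\tau\le(1+\rho)\Xi$. Note also that $H\ge2\tau$. For $c=1+\ln(H/2\tau)+3T$ we obtain
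\[
e^{-c}H+\frac{H_b(\eta)}c\le(1+\rho)e^{-1-4\rho}\,\Xi+\frac\Xi4<\Xi .
\]
Proposition~\ref{prop:upper} now excludes $V>\tau$.

For the last claim let $c=1+\ln(1/\eta)$. Then $H_b(\eta)\le\eta c/\ln2$, so the right-hand side of Eq.~(\ref{eq:new}) is at most $(1/e+1/\ln2)\eta<1.82\eta$. On the other hand, $\Xi(3\eta,\eta)=6\eta(1-H_b(\frac16))>2\eta$.

\emph{Lower bound.} The term $\ln(H/2\tau)$ follows from Theorem~\ref{thm:zero} and monotonicity in $\eta$. For the term $T/32$ assume $\eta>0$, and put $u=\eta/2$ and $n=1-\pi-\tau+u\ge\frac14+u$. We build a one-step chain in which $G_0$ names one of three cells:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Cell 1 & Cell 2 & Cell 3\\
\midrule
Mass of positives & $u$ & $\tau-u$ & $\pi-\tau$\\
Mass of negatives & $n$ & $\tau-u$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In cell 2, $Z$ is $Y$ flipped with probability $(\eta-u)/(2(\tau-u))$. Elsewhere $Z$ is blank. The variable $G_1$ consists of $G_0$ and, in cell 1, a screening bit that marks all its positives and a random part of its negatives of mass $u$.

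The noise is $u+(\eta-u)=\eta$, and the loss is $u+(\tau-u)=\tau$. By Eq.~(\ref{eq:xi}),
\[
D_0=D_1=\Xi(\tau-u,\eta-u)\le4(\tau-\eta)^2/\tau .
\]
The screening bit changes no decision, but it is informative. Using $n\log(1+u/n)\ge u$ for $n\ge u$, we get
\[
a_1-a_0=u\log\frac{u+n}u+n\log\frac{u+n}n-2u
\ge\frac\eta2\log\Big(1+\frac1{4\eta}\Big)\ge\frac{H_b(\eta)}8 .
\]
The last step uses $H_b(\eta)\le\eta\log(e/\eta)$ and $(1+z)^4\ge16z^2\ge4ez$ for $z=1/(4\eta)\ge1$. So the chain is $c$-admissible whenever $c\le T/32$. If $c<T/32$, the same construction with a slightly larger target shows that $V>\tau$.
\end{proof}

The budget has two parts. The logarithmic term is needed even without noise. The term $T$ pays for features that carry information but change no prediction, and that cannot be told apart from useful ones. For a balanced label and $\eta<1/12$, the factor needed to reach error $3\eta$ lies between $\ln(1/\eta)-\ln6$ and $\ln(1/\eta)+1$. Greedy selection can miss this by a constant factor.

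\begin{proposition}[Greedy is suboptimal]\label{prop:greedy}
For every sufficiently small $\eta>0$ and all $k$ sufficiently large in terms of $\eta$, there is a $(k,\eta)$-instance with one balanced label on which exact greedy selection, for every $\alpha$, has error above $3\eta$ after $\lfloor1.3\,k\ln(1/\eta)\rfloor$ steps.
\end{proposition}

\begin{proof}
With one label the $\alpha$-fair welfare is a strictly increasing function of $F$, so $\alpha$ does not affect the choices. Every feature shows which of three cells the instance belongs to. Their masses of positives and negatives are $(\eta,\frac14)$, $(\frac14,\frac14)$ and $(\frac14-\eta,0)$. A screening bit in cell 1 carries the information
\[
\Gamma=\big(\tfrac14+\eta\big)H_b\Big(\frac{\eta}{\frac14+\eta}\Big)-2\eta\ge\eta\log\frac1{4\eta}-2\eta .
\]
There are three kinds of features.
\begin{itemize}[itemsep=0pt]
\item Of the $k$ features of $O$, a uniformly random one shows $Y$ in cell 2.
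\item Each of a large supply of \emph{first decoys} shows $Y$ in cell 2 independently with probability $1/(k-1)$.
\item Of $n=\lfloor k\Gamma/(4.2\eta)\rfloor$ \emph{second decoys}, a uniformly random one shows the screening bit in cell 1.
\end{itemize}
For a non-empty set with $j_0,j_1,j_2$ features of these kinds, put $r=\frac12(1-\frac{j_0}k)(1-\frac1{k-1})^{j_1}$. Its information is a constant plus $\frac12-r+\Gamma j_2/n$, and its error is $\eta+r/2$. The term $\frac12-r$ is a coverage function, so $F$ is submodular, and $O$ has error $\eta$.

While $j_0=0$, the gains of the three kinds are $r/k$, $r/(k-1)$ and $\Gamma/n$, apart from a common constant in the first step. Greedy selection therefore takes first decoys until $r=(4.2+o(1))\eta$, where $o(1)$ refers to $k\to\infty$. It then takes all the second decoys. Its error is still $(3.1+o(1))\eta$, and the number of steps taken is
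\[
(1+o(1))\,k\Big(\ln\frac1{8.4\eta}+\frac{\Gamma}{4.2\eta}\Big).
\]
This exceeds $1.3\,k\ln(1/\eta)$ for small $\eta$, because $1+1/(4.2\ln2)>1.34$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Where the gains come from}
The derivation of Eq.~(\ref{eq:old}) compares the selection $S$ with $O$. Eq.~(\ref{eq:new}) compares it with $S\cup O$, and so it measures only the information in $O$ that is still missing. Local search adds a second ingredient. Its output is analysed in random order, so the information that $S$ adds to $O$ accumulates concavely. A greedy order need not have this property, and Proposition~\ref{prop:greedy} exploits its absence.

\paragraph{Relation to the $\alpha$-fair family}
Theorem~\ref{thm:main}(b) covers exact greedy selection for every $\alpha$ and either coverage scale. It also covers Tang's algorithm FLIC and other low-order filters when their terms are computed from the true distribution. None of them has a better guarantee than $\bar V$. Without noise, the utilitarian member attains $\bar V$ after a change of label weights, and these weights discard the rarest labels altogether.

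\paragraph{Limitations}
The results concern the true distribution and count queries; estimation from samples is not addressed. The lower bound is a worst-case statement. Its instances have exponentially large feature alphabets, and they are not claimed to satisfy the conditional independence that is a sufficient condition for submodularity \cite{krause2005}. The weights of Algorithm~\ref{alg:ls} depend only on $(\pi_l,\eta_l,c,\delta)$. Given them, the algorithm runs in polynomial time for fixed $c$, but we prove only their existence and give no procedure to compute them.

\section{Conclusion}\label{sec:conclusion}

Submodularity of each label's information supports a definite Hamming-loss guarantee. A search on information values attains it, and improving it takes $d^{\Omega(k)}$ queries.

\paragraph{Strengths and benefits to the field}
The threshold separates the losses in Eq.~(\ref{eq:old}) that are unavoidable from those that are not. The failure on rare labels is shared by all query-efficient methods. The logarithmic gap between the Fano and Hellman--Raviv bounds can be closed by a larger budget, and Theorem~\ref{thm:noisy} gives the order of that budget.

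\paragraph{Weaknesses}
We have a closed form for $V$ only without noise. With noise the characterisation is exact but variational, and the explicit bounds on the budget are in general a constant factor apart.

\paragraph{Future work}
It remains to solve the variational problem for $\eta>0$, and to decide whether the same threshold holds for features with two or three values.

\end{document}
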